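\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{The cost of not knowing the time-average covariance matrix\\ of a Markov chain with a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain simulation is often run until a confidence region of prescribed size is available. Since the time-average covariance matrix must be estimated, such regions tend to under-cover, and lugsail lag windows were introduced to counter this. We determine how many extra draws correct coverage requires. We consider chains whose $L^2$ operator norm on centered functions is at most a given $\rho<1$, with a warm start and nondegenerate sub-exponential output. Among all randomized stopping rules that observe the output and guarantee level $1-\alpha$ for an interval of half-width $\epsilon$, the minimax expected excess over the known-variance run length is asymptotic to $(1+z_{\alpha/2}^2)\,\tau\log\epsilon^{-2}$ as $\epsilon\to0$. In general $\tau=1/\log(1/\rho)$. For reversible chains $\tau$ is given by an elliptic integral and is strictly smaller, and the lag windows that attain it take values above one. We also find the sharp constant for ellipsoids of fixed volume in any fixed dimension, under a condition on the level that is automatic in dimensions one and two. If $\rho$ is unknown, a logarithmic excess is unattainable, while any excess of larger order gives correct coverage for all sufficiently small $\epsilon$.
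\end{abstract}

\section{Introduction}

The error of a Markov chain Monte Carlo (MCMC) average of $p$-dimensional output is governed by the time-average covariance matrix $\Sigma=\sum_s R(s)$, where $R(s)$ is the lag-$s$ covariance. Suppose we want a $100(1-\alpha)\%$ confidence ellipsoid with the volume of a ball of radius $\epsilon$. If $\Sigma$ were known, the central limit theorem would prescribe
\begin{equation}\label{eq:oracle}
n^*=q\,(\det\Sigma)^{1/p}/\epsilon^2
\end{equation}
draws, where $q$ is the $1-\alpha$ quantile of $\chi^2_p$. Sequential stopping rules replace $\Sigma$ by an estimate. Their coverage tends to $1-\alpha$ as $\epsilon\to0$ \citep{GW92,JHCN06,VFJ19}, but at a given $\epsilon$ it is often too low \citep{FJ10,CH26}.

\citet{VF22} attribute this to the negative bias of the usual estimators of $\Sigma$. Their lugsail lag windows rise above one so as to cancel or reverse that bias, although \citet{BP09} had seen no use for such values. The case for lugsail windows rests on bias and variance expansions and on simulations, and it raises three questions. Can an upward adjustment guarantee the nominal coverage? How small can the adjustment be? And do windows above one help once the criterion is run length at guaranteed coverage?

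For independent data the first two questions are classical \citep{Stein45,CR65}. \citet{Simons68} proved that not knowing a normal variance costs a bounded number of observations on average, and \citet{Wood77} and \citet{Hall81,Hall83} gave second-order expansions. For Markov chains the results we know are of two kinds. The papers cited above, and the recent subsampling theory of \citet{BGY26}, give coverage in the limit. Nonasymptotic bounds such as those of \citet{LN11} guarantee coverage, but with run lengths that exceed $n^*$ by at least a constant factor. Testing-optimal bandwidths, including those for lugsail windows, concern a fixed sample size and a given family of estimators \citep{SPJ08,KF26}. We are not aware of an earlier determination of the order of the smallest possible excess over $n^*$.

We find this excess, with its constant. The chains have operator norm at most a given $\rho<1$ on centered square-integrable functions, a bounded initial density, and nondegenerate sub-exponential output. The competitors are all randomized rules that observe the output, report an ellipsoid of the required volume, and have coverage at least $1-\alpha$ for every such chain. Under a condition on $(p,\alpha)$ that always holds for $p\le2$, the minimax value of $\E N-n^*$, where $N$ is the run length, is asymptotic to
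\[
\frac{(p+1)q-2(p-2)}{2p}\;\tau\,\log\epsilon^{-2}\qquad(\epsilon\to0).
\]
Thus the bounded cost found by Simons does not extend to Markov chains, but only a logarithm is lost. By comparison, a relative bias of order $1/b$ with the common batch size $b=n^{1/2}$ moves the target run length by order $1/\epsilon$.

The constant $\tau$ addresses the third question. Without reversibility, $\tau=1/\log(1/\rho)$ and a window with values in $\{0,1\}$ suffices. For reversible chains $\tau$ is smaller, by a factor tending to $2/\pi$ as $\rho\to1$. We attain it with windows that exceed one, and no window bounded by one has the same combination of bias and variance.

Section~\ref{sec:windows} constructs the windows and Section~\ref{sec:rules} states the main results. Section~\ref{sec:practical} treats windows bounded by one and unknown $\rho$. The longer proofs are in the appendices.

\section{Blaschke lag windows}\label{sec:windows}

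For an even sequence $k$ with $k(0)=1$, the spectral variance estimator based on $Y_1,\dots,Y_m$ is
\[
\hat\Sigma_{k,m}=\frac1m\sum_{t,u=1}^m k(t-u)(Y_t-\bar Y_m)(Y_u-\bar Y_m)^T .
\]
Given $\lambda_1,\dots,\lambda_d\in(-1,1)$, define a finite Blaschke product and its lag window by
\[
B(z)=\prod_{j=1}^d\frac{z-\lambda_j}{1-\lambda_jz}=\sum_{j\ge0}\beta_jz^j,
\qquad k_B(s)=\sum_{j\ge|s|}\beta_j .
\]
The choice $B(z)=z^d$ gives the truncated window $1\{|s|\le d\}$.

\begin{proposition}\label{prop:basic}
We have $k_B(0)=1$, $|k_B(s)|\le1+|s|^{1/2}$ and $\sum_s\{k_B(s+1)-k_B(s)\}^2=2$. Further, for $|\lambda|<1$,
\begin{equation}\label{eq:window}
\sum_sk_B(s)=\sum_sk_B(s)^2=1+2B'(1)=:\kappa_B,\qquad
\sum_sk_B(s)\lambda^{|s|}=\frac{1+\lambda}{1-\lambda}-\frac{2\lambda B(\lambda)}{1-\lambda}.
\end{equation}
\end{proposition}

For a reversible chain, $R(s)$ is a mixture of the sequences $\lambda^{|s|}$ over the spectrum, a fact used for variance estimation by \citet{Geyer92} and \citet{BS23}. By \eqref{eq:window}, the size of $B$ on the spectrum controls the bias, while $B'(1)$ controls the variance. Fix $0<\rho<1$ and $\rho_-\in[-\rho,0]$. Put $J=[\rho_-,\rho]$, $\|B\|_J=\max_J|B|$, and
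\begin{equation}\label{eq:tau}
\frac1{\tau_\G}=\log\frac1\rho,\qquad
\frac1{\tau_\R}=\int_\rho^1\frac{(1-\rho_-)(1-\rho)\,dt}{\sqrt{(t-\rho_-)(t-\rho)(1-\rho_-t)(1-\rho t)}} .
\end{equation}

\begin{proposition}\label{prop:fekete}
There are $\gamma>0$ and products $B_d$, $d\ge2$, each with $d$ distinct zeros $\lambda_j\in J$, such that as $d\to\infty$,
\[
-\log\|B_d\|_J\sim\gamma d,\qquad B_d'(1)\sim\tau_\R\gamma d ,
\]
and $k_{B_d}(s+1)=\sum_ja_j\lambda_j^s$ for $s\ge0$, where $|a_j|\le2/\|B_d\|_J$. Moreover $\tau_\R<\tau_\G$, and $\tau_\R/\tau_\G\to2/\pi$ as $\rho\to1$.
\end{proposition}

These windows follow the lugsail idea of combining simple windows with weights of both signs. Minimizing a Blaschke product on an interval is a classical problem going back to Zolotarev, and the proof of Proposition~\ref{prop:fekete} uses standard potential theory \citep{ST97}.

\section{Fixed-volume stopping rules}\label{sec:rules}

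\subsection{Notation}

Let $\{X_t\}_{t\ge0}$ be a Markov chain with invariant law $F$ and transition operator $P$. Let $L^2_0$ be the mean-zero functions in $L^2(F)$. The output is $Y_t=g(X_t)\in\mathbb R^p$, and its mean $\mu$, $R(s)$ and $\Sigma$ refer to the stationary chain. Fix $K\ge2\sqrt p$.

\begin{assumption}\label{ass:chain}
(a) The norm of $P$ on $L^2_0$ is at most $\rho$. (b) $R(0)\succeq K^{-2}I$, and $(\E_F\|Y_1-\mu\|^r)^{1/r}\le Kr$ for all $r\ge1$. (c) The law of $X_0$ has a density $w\le K$ with respect to $F$.
\end{assumption}

Let $\G$ be the class of all chains and output functions satisfying Assumption~\ref{ass:chain}. Let $\R$ be the subclass of reversible chains whose spectrum on $L_0^2$ lies in $J$. The choice $\rho_-=-\rho$ gives all reversible members of $\G$, and $\rho_-=0$ gives the positive ones, such as data augmentation chains. Every reversible geometrically ergodic chain satisfies (a) for some $\rho$ \citep{RR97}.

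A \emph{rule} observes $Y_1,Y_2,\dots$, may use independent randomization, and stops at a finite stopping time $N$. It then reports a center $\hat\mu$ and a positive definite $H$ with $\det H=1$. It is \emph{valid} on a class $\C$ if
\[
\Pr\{(\hat\mu-\mu)^TH^{-1}(\hat\mu-\mu)\le\epsilon^2\}\ge1-\alpha\quad\text{for every member of }\C .
\]
For $p=1$ the region is the interval $\hat\mu\pm\epsilon$. With $n^*$ as in \eqref{eq:oracle}, define
\[
\mathrm{Cost}(\epsilon,\C)=\inf_{\text{rules valid on }\C}\ \sup_{\C}\ (\E N-n^*).
\]

\begin{assumption}\label{ass:level}
$1-\alpha>qf_p(q)$, where $f_p$ is the $\chi^2_p$ density.
\end{assumption}

This holds for every $\alpha$ when $p\le2$, since $f_p$ is then decreasing. For any $p$ it holds when $\alpha$ is small enough. At $\alpha=.05$ and $p=100$, the right side is about $.78$. When the reverse inequality holds, $n^*$ is the wrong benchmark. Even for normal data with known $\Sigma$, one then saves a fraction of $n^*$ by occasionally taking no draws at all.

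\subsection{The cost of valid coverage}

Set
\begin{equation}\label{eq:A}
A=\frac{q-p+2}{p}+\frac{(p-1)q}{2p}.
\end{equation}
For $p=1$, $A=1+z_{\alpha/2}^2$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:level} hold and let $\C$ be $\G$ or $\R$. With $p,\alpha,\rho,\rho_-$ and $K$ fixed,
\[
\lim_{\epsilon\to0}\frac{\mathrm{Cost}(\epsilon,\C)}{\log\epsilon^{-2}}=A\,\tau_\C .
\]
\end{theorem}

The first term of \eqref{eq:A} pays for learning $\det\Sigma$ and the second for learning the shape of the ellipsoid. The limit is free of $K$, so skewness, discreteness and a warm start cost nothing at this order. Theorem~\ref{thm:main} follows from the next result and Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:level} hold, and for each $\epsilon$ take a rule valid on $\C\in\{\G,\R\}$. Then
\[
\liminf_{\epsilon\to0}\ \sup\frac{\E N-n^*}{\log\epsilon^{-2}}\ge A\,\tau_\C ,
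\]
where the supremum is over the stationary Gaussian members of $\C$. If $\C=\G$ and the supremum is only over independent $N(\mu,I)$ output, $\mu\in\mathbb R^p$, the left side is at least $\tau_\G(q-p+2)/p$.
\end{theorem}

\subsection{A rule that attains the bound}\label{sec:rule}

Fix $\delta\in(0,1/20]$. For $\C=\G$, take $B(z)=z$ and $\beta=\rho$. For $\C=\R$, use Proposition~\ref{prop:fekete} to choose $B$ with zeros in $J$ such that $\beta=\|B\|_J$ satisfies $B'(1)/\log(1/\beta)\le\tau_\R+\delta$.

Assumption~\ref{ass:chain}(a) gives
\[
\frac{1-\rho}{1+\rho}R(0)\preceq\Sigma\preceq\frac{1+\rho}{1-\rho}R(0).
\]
For the left inequality, take $g$ scalar and centered and $f=(I-P)^{-1}g$. Then $\Sigma=\|f\|_2^2-\|Pf\|_2^2$ and $\|g\|_2\le(1+\rho)\|f\|_2$. Hence $n_-\le n^*\le n_+$ for known constant multiples $n_\pm$ of $\epsilon^{-2}$.

The check times are $m_j=\lceil(1+\delta)^jn_-/2\rceil$, $j\ge0$, ending with the first one that exceeds $n_+$. Write $n(V)=q(\det V)^{1/p}/\epsilon^2$, and replace any estimate that is not positive definite by $I$. Choose $b_0$ so that $n(\sum_{|s|\le b_0}R(s))/n^*$ is within $\delta/10$ of one throughout $\G$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1+5\delta]$ and zero on $[1+6\delta,\infty)$. Put $D=(p+3)/2-1/p$.

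\begin{enumerate}[1.]
\item At time $m_j$, compute the pilot estimate $\check\Sigma_j$ with window $1\{|s|\le b_0\}$. \emph{Commit} with probability $\vartheta(n(\check\Sigma_j)/m_j)$, and with probability one at the last check.
\item On committing at time $m$, put $d=\lceil\log m/\log(1/\beta)\rceil$. Compute $\hat\Sigma$ with the window of $B^d$ and $\tilde\Sigma$ with the window of $B^{\lceil d/2\rceil}$. Let $N$ be the integer in $[(1+\delta)m,2m]$ nearest to
\[
n(\hat\Sigma)+(1+8\delta)(D+A/2)\,\kappa_{B^d}.
\]
\item Run to time $N$. Report $H=\tilde\Sigma/(\det\tilde\Sigma)^{1/p}$ and $\hat\mu=\bar Y_N+C_0\zeta/N$. Here $C_0$ is a large constant, and $\zeta$ has independent coordinates with density proportional to $x^{-4}\sin^4(x/4)$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:level} hold, let $\C\in\{\G,\R\}$, and let $C_0$ be large enough in terms of $p,\rho,K$. There is $\epsilon_0>0$ such that for every $\epsilon<\epsilon_0$ this rule is valid on $\C$ and
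\[
\sup_\C\,(\E N-n^*)\le(A\tau_\C+C\delta)\log\epsilon^{-2},
\]
where $C$ depends only on $p$, $\alpha$ and $\rho$.
\end{theorem}

\begin{remark}
Committing before the end of the run is the acceleration device of \citet{Hall83}. Randomizing the commitment keeps the selection of $m$ from biasing $\hat\Sigma$. The perturbation of the center, of order $1/N$, removes lattice effects, so no Cram\'er condition is needed and indicator functions are allowed.
\end{remark}

\begin{remark}
The window for the shape has truncation bias $O(m^{-1/2})$ and variance of order $m^{-1}\log m$. This is the balance familiar from mean-square estimation of analytic spectral densities \citep{Efro98}. The window for the run length has truncation bias $O(m^{-1})$ and twice the variance. The reason is that bias in the run length affects coverage linearly, whereas bias in the shape affects it quadratically.
\end{remark}

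\section{Practical considerations}\label{sec:practical}

For $\G$, Theorem~\ref{thm:upper} uses only truncated windows, so values above one bring no gain in the leading term. For $\R$, the window in step 2 estimates the time-average variance of an AR(1) process with coefficient $\rho$ with truncation bias $O(1/m)$. It also has $\sum_s k(s)^2\le(2+o(1))(\tau_\R+\delta)\log m$. When $\tau_\R+\delta<\tau_\G$, the next result shows that it must exceed one for large $m$.

\begin{proposition}
If $k_m\le1$ are lag windows with $\sum_s\{1-k_m(s)\}\rho^{|s|}\le m^{-1+o(1)}$, then $\sum_sk_m(s)^2\ge(2-o(1))\tau_\G\log m$.
\end{proposition}

\begin{proof}
Each term of the first sum is nonnegative. So for every $\eta>0$, $k_m(s)\to1$ uniformly over $|s|\le(1-\eta)\tau_\G\log m$.
\end{proof}

A user seldom knows $\rho$ or $K$. Call a family of rules indexed by $\epsilon$ \emph{eventually valid} if, for every $(\rho,K)$, it is valid on $\G=\G(\rho,K)$ for all sufficiently small $\epsilon$.

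\begin{corollary}
Let Assumption~\ref{ass:level} hold.
\begin{enumerate}[(a)]
\item If $L(\epsilon)/\log\epsilon^{-1}\to\infty$, there is an eventually valid family such that, for every $(\rho,K)$, $\sup_{\G(\rho,K)}(\E N-n^*)\le L(\epsilon)$ for all sufficiently small $\epsilon$.
\item Every eventually valid family has $\sup_\mu(\E N-n^*)/\log\epsilon^{-1}\to\infty$ for independent $N(\mu,I)$ output.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\rho_i\uparrow1$ and $K_i\uparrow\infty$. By Theorem~\ref{thm:upper} there are $\epsilon_i\downarrow0$ such that, for $\epsilon\le\epsilon_i$, some rule is valid on $\G(\rho_i,K_i)$ with excess at most $L(\epsilon)$. Using it for $\epsilon_{i+1}<\epsilon\le\epsilon_i$ proves (a). For (b), let $\rho\to1$ in the second part of Theorem~\ref{thm:lower}.
\end{proof}

\section{Discussion}

The results support the principle behind lugsail windows and make it quantitative. A valid rule must aim above $n^*$, and on the classes considered the right relative adjustment has order $(\log n^*)/n^*$. Windows above one lower its constant when the chain is reversible.

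There are limitations. The threshold $\epsilon_0$ is uniform over the class but is not made explicit, and we have not studied the rule numerically. Both $p$ and $\rho$ are fixed as $\epsilon\to0$. The lower bound concerns rules that see only the output and report ellipsoids, so it does not cover methods that use the transition kernel. Polynomially ergodic chains are not treated.

\appendix
\section*{Appendix}

\section{Lag window calculations}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
We have $B(1)=1$ and $|B|=1$ on the unit circle. Hence $\sum_j\beta_j=1$ and $\sum_j\beta_j\beta_{j+h}=1\{h=0\}$. The first three claims follow from $k_B(s)=1-\sum_{j<|s|}\beta_j$ and the Cauchy--Schwarz inequality. Next, $\sum_{s\ge1}k_B(s)=\sum_jj\beta_j=B'(1)$ and
\[
\sum_{s\ge1}k_B(s)^2=\sum_{i,j}\beta_i\beta_j\,\frac{i+j-|i-j|}{2}=B'(1).
\]
The last claim follows from
\begin{equation}\label{eq:gen}
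\sum_{s\ge0}k_B(s+1)z^s=\frac{1-B(z)}{1-z}.
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fekete}]
Let $\mathsf g(z,\lambda)=\log|(1-\lambda z)/(z-\lambda)|$ be the Green function of the unit disc. We use the following facts \citep[Section II.5]{ST97}. A unique probability measure $\nu$ on $J$ minimizes the energy $\iint\mathsf g\,d\nu\,d\nu$, and the minimum $\gamma$ is positive and finite. Its potential is $\int\mathsf g(z,\lambda)\nu(d\lambda)=\gamma\,\omega(z)$, where $\omega$ is continuous on the closed disc, harmonic off $J$, one on $J$, and zero on the circle.

Let $h(t)$ be the integrand in \eqref{eq:tau}, continued analytically to the disc minus $J$. The differential $h(t)\,dt$ is purely imaginary along $J$ and along the circle. Therefore $\omega(z)=\tau_\R\,\mathrm{Re}\int_z^1h(t)\,dt$. Since $h(1)=1$, differentiating the potential at $z=1$ gives
\[
\int\frac{1+\lambda}{1-\lambda}\,\nu(d\lambda)=\gamma\tau_\R .
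\]

Take as zeros of $B_d$ the Fekete points, which minimize $\sum_{i\ne j}\mathsf g(\lambda_i,\lambda_j)$ over $J^d$. Comparison with independent draws from $\nu$ bounds this minimum by $d(d-1)\gamma$. Truncating $\mathsf g$ then shows that every weak limit of their empirical measures has energy at most $\gamma$. So these measures converge to $\nu$. It follows that
\[
\frac{B_d'(1)}{d}=\frac1d\sum_j\frac{1+\lambda_j}{1-\lambda_j}\to\gamma\tau_\R,
\]
and that $-d^{-1}\log|B_d|\to\gamma\omega$ locally uniformly off $J$. The maximum principle inside curves shrinking to $J$ gives $\liminf(-d^{-1}\log\|B_d\|_J)\ge\gamma$. Since $-\log|B_d|$ is superharmonic, $-\log|B_d|\ge-\omega\log\|B_d\|_J$ in the disc. Evaluating this at one point off $J$ gives the matching upper bound.

Let $B_{d,j}$ be $B_d$ with its $j$th factor removed. Partial fractions in \eqref{eq:gen} give
\[
\frac{1-B_d(z)}{1-z}=\sum_j\frac{a_j}{1-\lambda_jz},\qquad a_j=\frac{1+\lambda_j}{B_{d,j}(\lambda_j)},
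\]
where a zero at the origin is covered by continuity. By the extremal property, $|B_{d,j}(\lambda_j)|=\|B_{d,j}\|_J\ge\|B_d\|_J$.

Finally, with $y=(1-t)^2/t$,
\[
h(t)=\frac1t\left\{1-\frac{\rho y}{(1-\rho)^2}\right\}^{-1/2}\left\{1+\frac{|\rho_-|y}{(1+|\rho_-|)^2}\right\}^{-1/2}>\frac1t\qquad(\rho<t<1),
\]
so $\tau_\R<\tau_\G$. Substituting $t=1-(1-\rho)v$ and using dominated convergence gives $\{(1-\rho)\tau_\R\}^{-1}\to\int_0^1(1-v^2)^{-1/2}dv=\pi/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Matrix norms are Frobenius norms unless stated otherwise. For $Z\sim N(0,I_p)$, put $G(V)=\Pr(Z^TV^{-1}Z\le q)$ and $\Psi(x)=G(xI)$, with $G(0)=0$. For $x\ge0$ and positive definite $\Omega$ with $\det\Omega=1$, define
\[
\ell_1(x)=x-1-\frac{\Psi(x)-\Psi(1)}{\Psi'(1)},\qquad
\ell_2(x,\Omega)=\frac{\Psi(x)-G(x\Omega)}{\Psi'(1)} .
\]
Put $c_1=(q-p+2)/4$ and $c_2=q/\{2p(p+2)\}$.

\begin{lemma}\label{lem:G}
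Up to terms of third order in $(x-1,\Omega-I)$,
\begin{equation}\label{eq:G}
G(x\Omega)=1-\alpha+\Psi'(1)\{x-1-c_1(x-1)^2-c_2\|\Omega-I\|^2\}.
\end{equation}
Under Assumption~\ref{ass:level}, $c_1>0$ and $\ell_1,\ell_2\ge0$. For small $\delta>0$, let $\bar x$ be the point of $[1-\delta,1+\delta]$ nearest to $x$. Then there is $\delta_1>0$ such that
\[
\ell_1(x)\ge(1-O(\delta))c_1(\bar x-1)^2,\qquad
\ell_2(\bar x,\Omega)\ge(1-O(\delta))c_2\min(\|\Omega-I\|^2,\delta_1).
\]
\end{lemma}

\begin{proof}
Since $\Psi'(x)=qf_p(qx)\propto x^{p/2-1}e^{-qx/2}$, we have $\Psi''(1)=-2c_1\Psi'(1)$. For symmetric $M$ with $\tr M=0$,
\[
G(e^M)=\E\big[\exp\{-Z^T(e^M-I)Z/2\};\ \|Z\|^2\le q\big].
\]
The linear term in $M$ vanishes. The quadratic term is
\[
-\tfrac14\|M\|^2\{\Pr(\chi^2_{p+2}\le q)-\Pr(\chi^2_{p+4}\le q)\}=-\tfrac12\|M\|^2f_{p+4}(q)=-c_2\Psi'(1)\|M\|^2 .
\]
The same calculation with $qx$ in place of $q$ gives \eqref{eq:G}, and the bound on $\ell_2$ for $\Omega$ near $I$. The centered ball uniquely maximizes Gaussian measure at a given volume, and $G(\bar x\Omega)\to0$ as $\|\Omega\|\to\infty$. This gives the remaining claims about $\ell_2$.

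The function $\Psi$ is convex to the left of $(p-2)/q$ and strictly concave to its right. Assumption~\ref{ass:level} says that $\ell_1(0)>0$, which forces $(p-2)/q<1$. So $\ell_1$ is positive on the concave part except at $x=1$. On the convex part, $\ell_1$ is concave and positive at both ends. Since also $\ell_1(x)\to\infty$ as $x\to\infty$, the bound on $\ell_1$ follows.
\end{proof}

For the rest of this appendix, fix a small $\delta$ and put $n=q/\epsilon^2$, $\kappa=2(1-\delta)\tau_\C\log n$ and $\tilde\kappa=\kappa/2$. Constants in $O(\delta)$ do not depend on $\delta$. Other constants may.

\begin{lemma}\label{lem:hard}
There are even sequences $R_0,k,\tilde k$, depending on $n$, with
\[
\sum k\sim\sum k^2\sim\kappa,\qquad\sum\tilde k\sim\sum\tilde k^2\sim\tilde\kappa,\qquad|\tilde k(s)|\le n\rho^{|s|},
\]
and with the following property. For large $n$, $|y|\le n^{-1}\log^2n$ and $|\tilde y|\le n^{-1/2}$, the sequence $R=R_0+yk+\tilde y\tilde k$ is the autocovariance of a linear function of a stationary Gaussian chain that meets the operator conditions of $\C$. Uniformly in $y$ and $\tilde y$, $\sum_s|R(s)-1\{s=0\}|\to0$. For $\C=\G$, $R_0(s)=1\{s=0\}$.
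\end{lemma}

\begin{proof}
Consider $X_{t+1}=\Phi X_t+(I-\Phi\Phi^T)^{1/2}e_{t+1}$ with standard normal innovations. The output $v^TX_t$ has autocovariance $v^T\Phi^{|s|}v$. By the Hermite expansion, the norm of $P$ on $L_0^2$ is the operator norm of $\Phi$. If $\Phi$ is diagonal with entries in $J$, the chain is reversible. Its eigenvalues on $L_0^2$ are then products of those entries, and so lie in $J$.

For $\G$, let $k$ and $\tilde k$ be the indicators of $|s|\le\kappa/2$ and $|s|\le\tilde\kappa/2$. Then $\sum_{s\ne0}|R(s)|\rho^{-|s|}\to0$, so the finitely supported sequence $R(s)\rho^{-|s|}$ is positive definite. By the Fej\'er--Riesz theorem it equals $\sum_iv_iv_{i+|s|}$ for a finite vector $v$. Take $\Phi$ to be $\rho$ times the shift matrix.

For $\R$, let $k(s)=k_{B_d}(|s|+1)$ with $d=\lfloor(1-\delta)\gamma^{-1}\log n\rfloor$. Define $\tilde k$ likewise with $\lfloor d/2\rfloor$. Propositions~\ref{prop:basic} and~\ref{prop:fekete} give the stated sums and the bound on $\tilde k$. They also show that $yk+\tilde y\tilde k$ is a combination of $O(\log n)$ sequences $\lambda^{|s|}$, $\lambda\in J$, with coefficients at most $n^{-\delta/2+o(1)}$ in absolute value. Let $R_0(s)=1\{s=0\}+n^{-\delta/4}\sum\lambda^{|s|}$, summing over these $\lambda$. All coefficients of $R$ are then positive, and a diagonal $\Phi$ realizes it.
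\end{proof}

For a symmetric matrix $U$ with trace zero, let $\mathbb P_{U,y}$ be the following model. The mean is $\mu\sim N(0,I)$. Independently, $Y_t-\mu$ is a centered stationary Gaussian process with autocovariance
\[
\{R_0(s)+yk(s)\}I+(n\tilde\kappa)^{-1/2}\tilde k(s)U .
\]
In an eigenbasis of $U$ the coordinates are independent processes of the form in Lemma~\ref{lem:hard}. So for fixed $U$ and large $n$, the model given $\mu$ belongs to $\C$. Its matrix $\Sigma$ tends to $I$, and its $n^*$ is asymptotic to $n$. We may pass to a subsequence of $\epsilon$ along which the supremum in the theorem is $O(\log n)$, since otherwise there is nothing to prove.

\emph{Step 1: validity bounds two estimation losses.} We use a Bayesian argument in the manner of \citet{SW47}. Let $V$ be the covariance matrix of $j$ consecutive values of one coordinate in the eigenbasis, and let $\sigma^2$ be its time-average variance. Then $V\mathbf 1=\sigma^2\mathbf 1-e$, with $\|e\|_1\le\sum_s|sR(s)|=O(1)$. Therefore
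\[
\mathbf 1^TV^{-1}\mathbf 1=\frac{j}{\sigma^2}+\frac{\mathbf 1^Te+e^TV^{-1}e}{\sigma^4}=\frac j{\sigma^2}+O(1).
\]
So at time $N$ the posterior of $\mu$ is normal with precision at most $(N+C)\Sigma^{-1}$, for a constant $C$. Put
\[
x=(N+C)/n^*,\qquad\Omega=(\det\Sigma)^{1/p}\,\Sigma^{-1/2}H\Sigma^{-1/2}.
\]
By Anderson's inequality, the posterior probability of the reported ellipsoid is at most $G(x\Omega)$. Validity gives
\begin{equation}\label{eq:bayes}
\E\Psi(x)\ge\E G(x\Omega)\ge1-\alpha .
\end{equation}
Hence, by the definitions of $\ell_1$ and $\ell_2$,
\begin{equation}\label{eq:split}
\E N+C-n^*\ge n^*\E\ell_1(x)+n^*\E\ell_2(x,\Omega).
\end{equation}

\emph{Step 2: the run length.} This step is a two-point constrained risk argument, as in \citet{BL96}. Fix $U$ and let $\eta=n^{-1}\log^2n$. Subscripts $0$ and $1$ refer to $\mathbb P_{U,0}$ and $\mathbb P_{U,\eta/\kappa}$, and $x=(N+C)/n_0^*$ under both. We have $n_1^*/n_0^*=1+(1+o(1))\eta$.

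Both $\bar x$ and the event $\{x\ne\bar x\}$ are determined by the randomization and the first $n'=\lfloor(1+2\delta)n\rfloor$ observations. Let $L$ be the likelihood ratio for these together with $\mu$. Let $V_0,V_1$ be the covariance matrices of those observations given $\mu$, and let $d_j$ be the eigenvalues of $V_0^{-1}(V_1-V_0)$. Then
\[
\sum_jd_j^2\le(1+o(1))\frac{pn'\eta^2}{\kappa},\qquad
\E_0L^r=\prod_j(1+d_j)^{-(r-1)/2}\{1-(r-1)d_j\}^{-1/2}.
\]
For $2\le r\le\log n$, the product equals $\exp\{(1+o(1))r(r-1)\sum d_j^2/4\}$. It follows that
\begin{equation}\label{eq:chi}
\E_0(L-1)^2\le(1+O(\delta))\frac{pn\eta^2}{2\kappa},\qquad\E_0L^{\log n}\to1 .
\end{equation}
By \eqref{eq:split} and Lemma~\ref{lem:G}, $\mathbb P_0(x\ne\bar x)=O(n^{-1}\log n)=o(\eta)$. H\"older's inequality with exponent $\log n$ gives the same bound under $\mathbb P_1$. Since $\ell_1\ge0$,
\[
\E_0\Psi(\bar x)\le1-\alpha+\Psi'(1)\E_0(x-1)+o(\eta)=1-\alpha+o(\eta).
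\]
On the other hand, \eqref{eq:bayes} under $\mathbb P_1$ gives
\[
1-\alpha\le\E_1\Psi(\bar xn_0^*/n_1^*)+o(\eta)\le\E_1\Psi(\bar x)-(1-O(\delta))\Psi'(1)\eta .
\]
Now $\E_1\Psi(\bar x)-\E_0\Psi(\bar x)=\E_0[(L-1)\{\Psi(\bar x)-\Psi(1)\}]$. The Cauchy--Schwarz inequality therefore gives
\[
\eta^2\le(1+O(\delta))\,\E_0(L-1)^2\,\E_0(\bar x-1)^2 .
\]
With \eqref{eq:chi} and Lemma~\ref{lem:G}, for every fixed $U$ and all large $n$,
\begin{equation}\label{eq:vol}
n^*_0\,\E_0\ell_1(x)\ge(1-O(\delta))\frac{q-p+2}{2p}\,\kappa .
\end{equation}
Only the excess under $\mathbb P_0$ was assumed to be $O(\log n)$. So taking $U=0$ and letting $\delta\to0$ proves the second assertion of the theorem. It also proves the first when $p=1$.

\emph{Step 3: the shape.} Let $p\ge2$ and $y=0$. Let $V_U$ be the covariance matrix of the first $n'$ observations given $\mu$. The matrix $V_0^{-1/2}(V_U-V_0)V_0^{-1/2}$ is linear in $U$, and its eigenvalues satisfy $\max|d_j|\to0$ and $\sum d_j^2\to(1+2\delta)\|U\|^2$. Under $U=0$, the log likelihood ratio is
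\[
\tfrac12\sum_jd_j(Z_j^2-1)-\tfrac14\sum_jd_j^2+o_p(1),
\]
where the $Z_j$ are independent standard normals and the first sum is linear in $U$. The experiments are thus locally asymptotically normal, with information $(1+2\delta)\|U\|^2/2$ on a space of dimension $(p+2)(p-1)/2$.

The local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW96} now gives a constant $M$ and a finite set $\mathcal U$ such that all randomized estimators $\hat U$ satisfy
\[
\liminf\max_{U\in\mathcal U}\E_U\min(\|\hat U-U\|^2,M)\ge(1-3\delta)(p+2)(p-1).
\]
Let $\hat U$ be $(n/\tilde\kappa)^{1/2}$ times the trace-free part of $H$ if $N\le n'$, and zero otherwise. We have $\Sigma/(\det\Sigma)^{1/p}=I+(\tilde\kappa/n)^{1/2}\{U+o(1)\}$. So on the event $\{x=\bar x\}$, whose probability tends to one,
\[
\min(n\|\Omega-I\|^2/\tilde\kappa,M)\ge\min(\|\hat U-U\|^2,M)-o(1).
\]
By Lemma~\ref{lem:G}, for each large $n$ some $U\in\mathcal U$ satisfies
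\[
n^*\E\ell_2(x,\Omega)\ge(1-O(\delta))\,c_2(p+2)(p-1)\tilde\kappa=(1-O(\delta))\frac{(p-1)q}{4p}\,\kappa .
\]
Combining this with \eqref{eq:vol} and \eqref{eq:split} gives $\E N-n^*\ge(1-O(\delta))A\kappa/2$. This is an average over $\mu$, so it also bounds the supremum. Let $\delta\to0$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

In this appendix $n=n^*$ and $\bar n=\lceil n\rceil$. All bounds are uniform over $\C$, and constants may depend on $\delta$. The letter $c$ denotes small positive constants. The symbol $\E$ is the stationary expectation, so the actual expectation of $V$ is $\E[wV]$ with $w=w(X_0)$.

Change coordinates so that $\mu=0$ and $\Sigma=I$. This alters the moment bounds by constant factors and replaces $\zeta$ by a well-conditioned linear image. Put $S_l=Y_1+\dots+Y_l$. A quantity is \emph{negligible} if it is $O(n^{-r})$ for every $r$. The notation $\Ot$ suppresses powers of $\log n$. For random variables it refers to every $L^r$ norm with $r<\infty$.

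If $V$ depends on the chain up to time $t$, and $V'$ on the chain from time $t+s$ onwards, then
\begin{equation}\label{eq:mix}
|\Cov(V,V')|\le\rho^s\|V\|_2\|V'\|_2 .
\end{equation}
Splitting at the largest gap shows that a joint cumulant of at most four coordinates of the $Y_t$, or of these and $w$, is $O(\rho^{s/3})$, where $s$ is the range of the time indices. By Riesz--Thorin interpolation, $\|P^sf\|_r\le2\rho^{2s/r}\|f\|_r$ for centered $f$ and $r\ge2$.

\subsection{Characteristic functions}

Put $\psi_l(x)=\E[e^{i\theta^TS_l}\mid X_0=x]$. The next lemma is a form of Nagaev's method \citep[see][]{HP10}. We prove it directly because we need uniformity over the class.

\begin{lemma}\label{lem:cf}
There is $\theta_0>0$ such that, for $\|\theta\|\le\theta_0$, $\|\psi_l\|_2=O(e^{-c\|\theta\|^2l})$ and
\[
\big\|\psi_l-e^{l\Lambda}(1+i\|\theta\|v_1)\big\|_2=O\big\{(\|\theta\|^2+l\|\theta\|^4)e^{-c\|\theta\|^2l}+\rho^l\big\}.
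\]
Here $\Lambda$ and $v_1$ do not depend on $l$, $\mathrm{Re}\,\Lambda=-\|\theta\|^2/2$, $\mathrm{Im}\,\Lambda=O(\|\theta\|^3)$, and $v_1$ is a real centered function with $\|v_1\|_2=O(1)$.
\end{lemma}

\begin{proof}
By projecting on the direction of $\theta$, assume that $p=1$ and $\theta\ge0$. Let $u=e^{i\theta g}$ and $P_\theta f=P(uf)$, so that $\psi_l=P_\theta^l1$. Write $f^\perp=f-\E f$. Then $\|Pf\|_2^2\le\|f\|_2^2-(1-\rho^2)\|f^\perp\|_2^2$. For $\|f\|_2=1$ this gives
\[
\|P(uPf)\|_2^2\le1-(1-\rho^2)\{\|f^\perp\|_2^2+\|(uPf)^\perp\|_2^2\}.
\]
Since $uPf=(\E f)u+uPf^\perp$, we have $\|(uPf)^\perp\|_2\ge\|u^\perp\|_2-2\|f^\perp\|_2$. The expression in braces is therefore at least $\|u^\perp\|_2^2/5$. By Assumption~\ref{ass:chain}(b), $\|u^\perp\|_2^2=1-|\E u|^2\ge c\theta^2$ for small $\theta$. Thus $P_\theta^l$ has operator norm $O(e^{-c\theta^2l})$.

Next, seek $v=1+\sum_{j=1}^3(i\theta)^jv_j$ and $\Lambda=\sum_{j=1}^3(i\theta)^j\Lambda_j$ with $\|P_\theta v-e^\Lambda v\|_2=O(\theta^4)$. Matching powers of $i\theta$ gives equations $(I-P)v_j=h_j-\Lambda_j$. Here $h_j$ is real and is built from $g$, $P$ and the earlier terms. Take $\Lambda_j=\E h_j$ and $v_j=\sum_{s\ge0}P^s(h_j-\Lambda_j)$. These are bounded in every $L^r$. In particular $\Lambda_1=0$, $v_1=\sum_{s\ge1}P^sg$ and $\Lambda_2=\E(g^2/2+gv_1)=1/2$.

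Telescoping gives $\|P_\theta^lv-e^{l\Lambda}v\|_2=O(l\theta^4e^{-c\theta^2l})$. Also
\[
P_\theta^lv_1=P^lv_1+\sum_{j<l}P_\theta^{l-1-j}(P_\theta-P)P^jv_1 ,
\]
and $\|(P_\theta-P)P^jv_1\|_2\le\theta\|g\|_4\|P^jv_1\|_4=O(\theta\rho^{j/2})$. So $\|P_\theta^lv_1\|_2=O(\rho^l+\theta e^{-c\theta^2l})$. Since $1=v-i\theta v_1+O(\theta^2)$ in $L^2$, the expansion follows.
\end{proof}

Call $V$ \emph{local at $t$} if $V=\Ot(1)$ and $V$ depends only on the chain in an interval of length $\Ot(1)$ around $t$. An \emph{average} is a variable $n^{-1}\sum_{t\le\bar n}V_t$, where $V_t$ is real, centered and local at $t$, uniformly in $t$.

By \eqref{eq:mix}, $\E[V_-VV_+]$ is negligible if $V$ is centered and local, and $V_-$ and $V_+$ have polynomially bounded moments and lie at least $\log^2n$ steps before and after $V$. Expanding even powers then shows that every average is $\Ot(n^{-1/2})$. The following expansions use the method of \citet{Tik80}.

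\begin{lemma}\label{lem:local}
Let $W$, $W'$ and $T/\sqrt n$ be averages, and let $\varphi=\E e^{iT}$. Let $V$ be centered and local, or an average. Up to errors $\Ot(n^{-3/2})$,
\begin{align}
\E[Ve^{iT}]&=\varphi\{i\E[VT]-\tfrac12\E[VT^2]\},\label{eq:L1}\\
\E[VWW'e^{iT}]&=0,\label{eq:L2}\\
\E[VWe^{iT}]&=\varphi\{\E[VW]-\E[VT]\E[WT]\}.\label{eq:L3}
\end{align}
\end{lemma}

\begin{proof}
By linearity we may take $V$ local. For any local $V$, let $T_V$ be the sum of the terms of $T$ whose intervals come within $\log^2n$ of that of $V$. Put $\mathcal LV=(V-\E V)(1-e^{-iT_V})$. Then $\sqrt n\,\mathcal LV$ is local. Since $e^{i(T-T_V)}$ is the product of a distant past factor and a distant future factor,
\[
\E[Ve^{iT}]=\varphi\,\E V+\E[(\mathcal LV)e^{iT}]+\text{negligible}.
\]
For centered $V$, three applications give $\E[Ve^{iT}]=\varphi(\E\mathcal LV+\E\mathcal L^2V)+\Ot(n^{-3/2})$. To the same accuracy,
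\[
\E\mathcal LV=i\E[VT_V]+\tfrac12\E[VT_V^2],\qquad\E\mathcal L^2V=-\E[VT_VT].
\]
Both $\E[V(T-T_V)]$ and $\E[V(T-T_V)^2]$ are negligible, and \eqref{eq:L1} follows.

Deleting the terms near $V$ from $W$, $W'$ and $T$ changes $WW'e^{iT}$ by $\Ot(n^{-3/2})$. What remains is a sum of four products of distant past and future factors. This proves \eqref{eq:L2}.

Apply \eqref{eq:L1} with $T+W$ and with $T$, and subtract. By \eqref{eq:L2}, the left side is $i\E[VWe^{iT}]+\Ot(n^{-3/2})$. For the right side, \eqref{eq:L1} gives $\E e^{i(T+W)}=\varphi(1-\E[WT])+\Ot(n^{-1})$. Only terms near $V$ contribute to the moments involving $V$. Hence $\E[VT]=\Ot(n^{-1/2})$, both $\E[VW]$ and $\E[VT^2]$ are $\Ot(n^{-1})$, and both $\E[VTW]$ and $\E[VW^2]$ are $\Ot(n^{-3/2})$. This gives \eqref{eq:L3}.
\end{proof}

\subsection{Joint moments of the estimators and the sum}

Each estimator in the rule is $\hat\Sigma_{k,m}$ for some $m\asymp n$ and some Blaschke window $k$. Put $\kappa=\sum_s k(s)$, $\Sigma_k=\sum_sk(s)R(s)$ and $\Delta=\hat\Sigma_{k,m}-\Sigma_k$. Then $\kappa=O(1)$ for the pilots and $\kappa\asymp\log n$ otherwise.

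Cauchy's estimate on $|z|=\rho^{-1/2}$ gives $|k(s)|\le n^{O(1)}\rho^{|s|/2}$. So lags beyond $\log^2n$ contribute negligibly, and we drop them. Expanding the centering gives
\begin{equation}\label{eq:Delta}
\Delta=W-\kappa\bar Y_m\bar Y_m^T+O(n^{-1})+\Ot(n^{-3/2}),\qquad
W=\frac1m\sum_{t,u\le m}k(t-u)(Y_tY_u^T-\E Y_tY_u^T).
\end{equation}
The $O(n^{-1})$ term is the constant $-m^{-1}\sum_s|s|k(s)R(s)$. The entries of $W$ and $\bar Y_m$ are averages. In particular, $\Pr(\|\Delta\|>cn^{-1/3})$ is negligible.

Let $\pi_j$ be the conditional probability, given the chain, of committing at $m_j$. Let $\bar\pi_j$ be its value when every pilot has $\Delta=0$. Put $\mathcal J=\{j:1+3\delta\le n/m_j\le1+7\delta\}$. Outside a negligible event, all the $n(\check\Sigma_j)/n$ are within $\delta/5$ of one. In that case the rule does not commit while $n/m_j>1+7\delta$, and it has committed by time $m_{j-1}$ if $n/m_j<1+3\delta$. So $\E\pi_j$ is negligible for $j\notin\mathcal J$, and $\sum_{j\in\mathcal J}\bar\pi_j=1$. The number of checks is bounded.

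Fix $j\in\mathcal J$. Let $\boldsymbol\Delta$ collect the entries of $\Delta$ for the pilots up to time $m_j$ and for the two estimators of step 2 at time $m_j$. Let $\mathbf b$ collect the corresponding entries of $-(\kappa/m)I$. Let $\boldsymbol\Gamma$ be the covariance matrix of the corresponding entries of the matrices $W$. For a smooth function $f$, define
\[
\mathcal Ef=f(0)+\nabla f(0)^T\mathbf b+\tfrac12\tr\{\nabla^2f(0)\boldsymbol\Gamma\}.
\]

\begin{lemma}\label{lem:moments}
For each estimator,
\begin{equation}\label{eq:cov}
\Cov(W_{ab},W_{a'b'})=\frac\kappa m\big(1\{a=a',b=b'\}+1\{a=b',b=a'\}\big)+O(n^{-1}).
\end{equation}
Let $f$ be real and vanish outside the ball $\|\boldsymbol\Delta\|\le n^{-1/3}$. Suppose that on the ball, $f$ and its derivatives up to order three are bounded by $M$. Let $\|\xi\|\le\log n$, $\theta=\xi/\sqrt n$ and $T=\theta^TS_{\bar n}$. Then
\begin{equation}\label{eq:joint}
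\mathrm{Re}\,\E[wf(\boldsymbol\Delta)e^{iT}]=e^{-\|\xi\|^2/2}\,\mathcal Ef+M\big\{O(n^{-1}e^{-c\|\xi\|^2})+\Ot(n^{-3/2})\big\}.
\end{equation}
\end{lemma}

\begin{proof}
The fourth cumulants contribute $O(1/m)$ to \eqref{eq:cov}, because they decay geometrically and $|k(s)|\le1+|s|^{1/2}$. Up to boundary terms $\Ot(m^{-2})$, the first pairing contributes
\[
\frac1m\sum_{h,h'}R_{aa'}(h)R_{bb'}(h')\sum_sk(s)k(s+h-h'),
\]
and the second is analogous. By Proposition~\ref{prop:basic},
\[
\sum_sk(s)k(s+h)=\kappa-\tfrac12\sum_s\{k(s+h)-k(s)\}^2=\kappa+O(h^2).
\]
Since $\sum_hR(h)=I$, \eqref{eq:cov} follows.

By Taylor's theorem and $\boldsymbol\Delta=\Ot(n^{-1/2})$, it suffices to prove \eqref{eq:joint} for monomials of degree at most two, without the restriction to the ball. Write $\approx$ for equality up to the error in braces.

\emph{Degree zero.} By Lemma~\ref{lem:cf}, both $\varphi=\E e^{iT}$ and $\E[we^{iT}]$ have real part $\approx e^{-\|\xi\|^2/2}$ and imaginary part $O(n^{-1/2}e^{-c\|\xi\|^2})$.

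\emph{Degree one.} For $t\le m$ we have $\E[Y_tT]=\theta+O\{\|\theta\|(\rho^t+\rho^{\delta n})\}$. The cumulant bounds give
\begin{gather*}
\E[WT]=O(\|\theta\|),\qquad\E[WT^2]=2\kappa\theta\theta^T+O(\|\theta\|^2),\\
\E[\bar Y_m\bar Y_m^T]=I/m+O(n^{-2}),\qquad\E[\bar Y_mT]=\theta+O(\|\theta\|/n),\\
\E[(w-1)W]=O(n^{-1}),\qquad\E[(w-1)T]=O(\|\theta\|).
\end{gather*}
By \eqref{eq:L1} and \eqref{eq:L3},
\[
\E[We^{iT}]\approx\varphi\{i\E[WT]-\kappa\theta\theta^T\},\qquad
\kappa\,\E[\bar Y_m\bar Y_m^Te^{iT}]\approx\kappa\varphi\{I/m-\theta\theta^T\}.
\]
Inserting $w$ changes neither relation, by \eqref{eq:L2} and \eqref{eq:L3} with $V=w-1$. The terms $\kappa\theta\theta^T$ cancel in \eqref{eq:Delta}. Since $\E[WT]$ is real, $\mathrm{Re}(i\varphi\E[WT])\approx0$. Therefore
\[
\mathrm{Re}\,\E[w\Delta e^{iT}]\approx-e^{-\|\xi\|^2/2}(\kappa/m)I .
\]

\emph{Degree two.} A product of two entries of $\boldsymbol\Delta$ equals $W_1W_2+\Ot(n^{-3/2})$, where $W_1$ and $W_2$ are the corresponding entries of the matrices $W$. By \eqref{eq:L2} and \eqref{eq:L3}, $\E[wW_1W_2e^{iT}]\approx\varphi\,\E[W_1W_2]$. Taking real parts completes the proof.
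\end{proof}

\subsection{Coverage and run length}

Keep $j\in\mathcal J$ fixed and put $m=m_j$. Let $N$ be the run length chosen on committing at $m$, and let $\Omega=\tilde\Sigma/(\det\tilde\Sigma)^{1/p}$. Let $\kappa$ and $\tilde\kappa=\kappa/2+O(1)$ belong to the windows of $\hat\Sigma$ and $\tilde\Sigma$, and put $a=(1+8\delta)(D+A/2)$.

The matrix $\Sigma_k$ is $I+O(n^{-1})$ for $\hat\Sigma$ and $I+O(n^{-1/2})$ for $\tilde\Sigma$. On $\R$ this follows from \eqref{eq:window} and the spectral theorem. On $\G$ it follows from $R(s)=O(\rho^{|s|})$. Let $\mathcal A=\{\|\boldsymbol\Delta\|\le n^{-1/3}\}$, whose complement has negligible probability. On $\mathcal A$ the restriction to $[(1+\delta)m,2m]$ is inactive, and
\begin{equation}\label{eq:x}
N/n=x+O(n^{-1}),\qquad x:=(\det\hat\Sigma)^{1/p}+a\kappa/n .
\end{equation}

Let $\mathcal D(x,\Omega)=\{y:y^T\Omega^{-1}y\le qx^2\}$, and define
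\[
h_\xi(x,\Omega)=(2\pi)^{-p}\int_{\mathcal D(x,\Omega)}\cos(\xi^Ty)\,dy .
\]
The region covers $\mu$ exactly when $(S_N+C_0\zeta)/\sqrt n\in\mathcal D(N/n,\Omega)$. The characteristic function $\hat\zeta(\theta)$ of $C_0\zeta$ is real and equals $1+O(\|\theta\|^2)$. For large $C_0$ it vanishes when $\|\theta\|>\theta_0$. By Fourier inversion, the probability of committing at $m$ and covering is
\[
Q_j=\int\hat\zeta(\theta)\,\mathrm{Re}\,\E\big[w\pi_jh_\xi(N/n,\Omega)e^{i\theta^TS_N}\big]\,d\xi,\qquad\theta=\xi/\sqrt n .
\]

The variables $w$, $\pi_j$, $N$ and $\Omega$ are determined by time $m$, and $h_\xi(N/n,\Omega)$ is bounded. Condition on the chain up to $m'=m+\lfloor\delta m/2\rfloor$. This replaces $e^{i\theta^TS_N}$ by $e^{i\theta^TS_{m'}}\psi_{N-m'}(X_{m'})$, where $N-m'\asymp n$. Summing the first bound of Lemma~\ref{lem:cf} over the $O(n)$ values of $N$ shows that the range $\|\xi\|>\log n$ contributes negligibly. On the remaining range we may insert $1_{\mathcal A}$.

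For $\|\xi\|\le\log n$ and $l=n+O(n^{2/3})$, Lemma~\ref{lem:cf} shows that
\[
e_l=\psi_{l-m'}-e^{(l-\bar n)\Lambda}\psi_{\bar n-m'}\qquad\text{satisfies}\qquad\|e_l\|_2=O(n^{-1}e^{-c\|\xi\|^2}).
\]
By \eqref{eq:mix}, summing over these $l$,
\[
\E\big[1_{\mathcal A}|e_N(X_{m'})|\big]\le\sum_l\{\Pr(N=l)+\rho^{m'-m}\}\|e_l\|_2=O(n^{-1}e^{-c\|\xi\|^2}).
\]
So we may replace $e^{i\theta^TS_N}$ by $e^{(N-\bar n)\Lambda}e^{iT}$, at a cost of $O(n^{-1})$ in $Q_j$.

The same conditioning shows that every $V$ determined by time $m$ satisfies
\begin{equation}\label{eq:damp}
|\E[wVe^{iT}]|=O(e^{-c\|\xi\|^2})\{\|V\|_1+\rho^{m'-m}\|V\|_2\}.
\end{equation}
On $\mathcal A$,
\[
\hat\zeta(\theta)e^{(N-\bar n)\Lambda}h_\xi(N/n,\Omega)
=e^{-\|\xi\|^2(x-1)/2}h_\xi(x,\Omega)+O\big\{(1+\|\xi\|)^3(n^{-1}+n^{-1/2}|x-1|)\big\}.
\]
By \eqref{eq:Delta} and \eqref{eq:cov}, $\E[1_{\mathcal A}|x-1|]=O(\sqrt{\log n/n})$. Put $r_n=\sqrt{\log n}/n$. Then \eqref{eq:damp} gives
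\[
Q_j=\int_{\|\xi\|\le\log n}\mathrm{Re}\,\E[wf_\xi(\boldsymbol\Delta)e^{iT}]\,d\xi+O(r_n),\qquad
f_\xi=1_{\mathcal A}\,\pi_j\,e^{-\|\xi\|^2(x-1)/2}h_\xi(x,\Omega).
\]

Lemma~\ref{lem:moments} applies to $f_\xi$ with $M=O\{(1+\|\xi\|)^6\}$. The coefficients of the linear functional $\mathcal E$ do not depend on $\xi$, and
\[
\int_{\mathbb R^p}e^{-x\|\xi\|^2/2}h_\xi(x,\Omega)\,d\xi=G(x\Omega).
\]
Extending the range of integration adds a negligible amount, so $Q_j=\mathcal E\{\pi_jG(x\Omega)\}+O(r_n)$.

The function $\pi_j$ depends only on the pilots. Their entries of $\mathbf b$ and their variances are $O(n^{-1})$. By the Cauchy--Schwarz inequality, their covariances with the other entries are $O(r_n)$. Hence
\[
Q_j=\bar\pi_j\,\mathcal E\{G(x\Omega)\}+O(r_n).
\]
Up to third order, $\det(I+\Delta)^{1/p}=1+\tr\Delta/p+(\tr\Delta)^2/(2p^2)-\|\Delta\|^2/(2p)$. To first order, $\Omega-I$ is the trace-free part of $\tilde\Sigma-I$. So by \eqref{eq:cov}, up to errors $O(n^{-1})$,
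\[
\mathcal E(x-1)=\frac{a\kappa}n-\frac{D\kappa}m,\qquad
\mathcal E\{(x-1)^2\}=\frac{2\kappa}{pm},\qquad
\mathcal E\{\|\Omega-I\|^2\}=\frac{(p+2)(p-1)\tilde\kappa}{m}.
\]
Substituting in \eqref{eq:G},
\[
Q_j=\bar\pi_j\left[1-\alpha+\Psi'(1)\frac\kappa n\left\{a-\frac nm\Big(D+\frac A2\Big)\right\}\right]+O(r_n).
\]
Since $n/m\le1+7\delta$, the expression in braces is at least $\delta(D+A/2)>0$. Also $\kappa\asymp\log n$, so $r_n=o(\kappa/n)$. Summing over $j\in\mathcal J$ shows that the coverage exceeds $1-\alpha$ for all small $\epsilon$, uniformly over $\C$.

Finally, apply \eqref{eq:joint} with $\xi=0$ and $f=1_{\mathcal A}\pi_jx$. Since $N=O(n)$ always, \eqref{eq:x} gives
\[
\E[w\pi_jN]=\bar\pi_j\{n+\kappa(a-Dn/m)\}+O(\sqrt{\log n}),
\]
and the indices $j\notin\mathcal J$ contribute negligibly. Here $a-Dn/m\le A/2+8\delta(D+A/2)$ and
\[
\kappa=1+2dB'(1)\le2(\tau_\C+\delta)\log\epsilon^{-2}+O(1).
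\]
Summing over $j\in\mathcal J$ proves the bound on the expected run length. \qed

\end{document}
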